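\documentclass[11pt,oneside,onecolumn,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{On the Breakdown of Damping-Induced Self-Recovery:\\ Turning a Generic Container Approximates Every Area-Preserving Rearrangement of a Planar Viscous Fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a circular dish of viscous liquid is turned and then stopped, every particle returns to its original place in the dish. This is an instance of damping-induced self-recovery in a system whose symmetry group, the group of particle relabelings, is non-Abelian. We study it for the two-dimensional Navier--Stokes equations in a smooth, bounded, simply connected container with a no-slip wall. Self-recovery holds if and only if the container is a disc. Under an explicit nondegeneracy condition on the shape, the opposite extreme occurs: every area-preserving rearrangement that commutes with the rotational symmetries of the container can be approximated in $L^p$, $p<\infty$, by turning the container and letting the fluid settle. The angular velocity of the container is the only control. The angular acceleration may be kept arbitrarily small, while the duration and the angular velocity are unrestricted. The condition is verified for all non-circular ellipses and for all containers whose wall contains no analytic arc. In particular, it holds for a generic smooth container.
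\end{abstract}

\section{Introduction}

A person on a swivel stool who spins a hand-held wheel sets the stool turning. If the bearing of the stool is viscous and the wheel is later stopped, the stool unwinds to the angle at which it started. This damping-induced self-recovery was demonstrated by Ruina \cite{Ru} and proved by Chang and Jeon, first for one unactuated cyclic variable \cite{CJ1} and then for several \cite{CJ2}. The explanation is a conservation law: the momentum plus the time integral of the damping force is constant, and that integral depends only on position. The theory concerns Abelian symmetry groups, and \cite{CJ2} closes by asking what happens for non-Abelian ones.

A viscous fluid in a closed container is a natural place to ask this question. The angle of the container is the actuated variable, and the unactuated variable is the arrangement of the particles, an element of the group of area-preserving maps. Chang and Jeon showed in \cite{CJ3} that all particles in a circular container recover their positions, and they illustrated this with a bowl of diluted honey on a turntable. Related results for concentric cylinders are in \cite{CJ4,KGB}. In these works the fluid moves along parallel lines or concentric circles, so only an Abelian subgroup takes part in the motion.

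This paper treats smooth, bounded, simply connected planar containers. We first show that the disc is the only one with self-recovery (Theorem \ref{thm:disc}). The main result, Theorem \ref{thm:main}, determines what takes its place when the container satisfies the nondegeneracy assumption A2) below. The $L^p$ closure of the set of final arrangements, within the group of area-preserving bijections, consists of \emph{all} such maps that commute with the rotational symmetries of the container. A generic container satisfies A2) and has no symmetry. By merely turning such a container back and forth, one can therefore change any pattern of non-diffusing dye into any other pattern with the same amount of each color, with arbitrarily small error. In particular, one can unmix.

This is a statement of Lagrangian controllability. The transport of a patch of fluid has been studied with boundary controls that are free functions of position and time, for the Stokes equations \cite{GH} and for the Navier--Stokes equations with slip conditions \cite{LSZ}. The difficulty caused by no-slip walls is addressed in \cite{HLS} for perforated domains. Global controllability of the velocity field with no-slip walls was recently obtained in \cite{HLZ}, using an arbitrary force in an interior ball. The closest result known to us is that of Nersesyan \cite{Ne}, who controls the whole flow map on the three-dimensional torus by forcing several Fourier modes. Here the wall is no-slip, and the control is one scalar function of time that multiplies a force profile we cannot choose. In exchange, we need a long time and we use the $L^p$ topology. For a perfect fluid in a thin shell, displacement by moving the container is examined in \cite{Ha}.

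The proof starts from the classical second-order drift of an oscillating fluid, known as steady streaming \cite{Ri}. Continuing the drift to complex frequencies turns the boundary layer into a wave, from which we build vector fields of small support. As in \cite{AK,KPS}, flows are then generated by Lie brackets. The obstacle is that the drift is quadratic in the control and so runs only forward. We reverse it by a construction suggested by the plasma echo \cite{GOM}, combined with first-return maps \cite{Ka}. Two classes of examples, elliptical and generic containers, are given at the end.

\section{Main Results}

We write $\nabla^\perp=(-\partial_2,\partial_1)$, $X_H=\nabla^\perp H$ and $\{F,H\}=X_F\cdot\nabla H$, so that $[X_F,X_H]=X_{\{F,H\}}$. The flow of $H$ means the flow of $X_H$. We put $\TT=\RR/2\pi\mathbb Z$. A function is \emph{clamped} if it vanishes on the boundary together with its gradient, and $\Delta^{-2}F$ is the clamped solution of $\Delta^2v=F$.

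\subsection{Equations of Motion and the Drift}

Throughout the paper we assume the following.
\begin{itemize}
\item[A1)] The container $D\subset\RR^2$ is a bounded, simply connected domain with $C^\infty$ boundary.
\end{itemize}
Let the container turn with angular velocity $\Omega(t)$, and choose the unit of time so that the kinematic viscosity is $1$. In the frame of the container, the Coriolis and centrifugal forces are gradients. The velocity of a fluid that starts from rest is thus $X_\psi$, where $\psi$ is clamped and
\begin{equation}\label{eq:NS}
\partial_t\Delta\psi+\{\psi,\Delta\psi\}=\Delta^2\psi-f(t),\qquad \psi|_{t=0}=0,\qquad f=2\dot\Omega .
\end{equation}
We use the standard two-dimensional theory \cite{Te}. For $f\in C_c^\infty(0,\infty)$ the solution is unique, global and smooth, depends continuously on the data, and decays exponentially with all derivatives. Since the state of rest is exponentially stable, expansions in a small force have remainders that are integrable in time. In particular, the particle flow converges as $t\to\infty$ to an area-preserving diffeomorphism $\Phi_f$ of $\bar D$. We call $f$ a \emph{maneuver} if $\int f\,dt=0$, that is, if the container also ends at rest.

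Let $\cM$ be the group of measurable area-preserving bijections of $D$, modulo null sets, with the $L^1$ distance. It is a topological group, and its topology is also that of convergence in measure, or in any $L^p$ with $p<\infty$. Fix any $\varepsilon_0>0$ and let
\[
\Sigma=\text{the closure in $\cM$ of }\{\Phi_f : f\text{ is a maneuver and }|f|\le\varepsilon_0\}.
\]

If the bracket in \eqref{eq:NS} is absent, integration in time gives
\begin{equation}\label{eq:momentum}
\Delta\psi+2\Omega-\Delta^2\xi=0,\qquad \xi=\int_0^t\psi\,dt .
\end{equation}
This is the conservation of the damping-added momentum of \cite{CJ2}, with $\Delta^2$ in the role of the damping matrix. It forces $\xi\to0$ after every maneuver. To describe the effect of the bracket, let $\psi_z$ be the clamped solution of $\Delta^2\psi_z-z\Delta\psi_z=1$, and let $\phi_\theta$ be the flow of $\psi_0=\Delta^{-2}1$. Define
\[
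Q(F,H)=\Delta^2\{F,H\}-\{\Delta^2F,H\}-\{F,\Delta^2H\},\qquad
S_z=z^{-1}\Delta^{-2}Q(\psi_z,\psi_{-z}).
\]
The map $z\mapsto S_z\in C^\infty(\bar D)$ is even, and it is holomorphic off the real axis and near $0$. On the imaginary axis it is real and grows at most polynomially. By elliptic regularity, $\psi_z$ and $S_z$ are real-analytic in $D$.

\begin{lemma}\label{lem:drift}
The set $\Sigma$ has the following properties:
\begin{enumerate}
\item It is closed under composition.
\item $\phi_\theta\Sigma\phi_{-\theta}=\Sigma$ for all $\theta\in\RR$.
\item It contains the time-$t$ map of $S_{i\lambda}$ for all $\lambda>0$ and $t\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If two inputs are separated by a long pause, the fluid is nearly at rest when the second one begins. As the pause grows, the resulting map tends to the composition of the two maps.

2. Let $\int f_0=\theta$ and $f=\varepsilon f_0(\varepsilon t)$. Then $\psi-f\psi_0$ is driven by a force of size $O(\varepsilon^2)$ for a time $O(1/\varepsilon)$. Hence $\int\|\psi-f\psi_0\|_{C^2}dt=O(\varepsilon)$, and $\Phi_f\to\phi_\theta$. Three inputs with integrals $-\theta$, $0$ and $\theta$ together form a maneuver.

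3. Let $f$ be a maneuver, and expand the response to $\varepsilon f$ as $\varepsilon\psi^{(1)}+\varepsilon^2\psi^{(2)}+O(\varepsilon^3)$. Put $\xi=\int_0^t\psi^{(1)}$. Then $\xi(\infty)=0$ by \eqref{eq:momentum}, and $\Delta^2\int\psi^{(2)}dt=\int\{\psi^{(1)},\Delta\psi^{(1)}\}dt$. The final displacement of a particle vanishes at first order. At second order it is $\int(X_{\psi^{(2)}}+(X_\xi\cdot\nabla)X_{\psi^{(1)}})dt$. Integrating by parts in time, we get $\Phi_{\varepsilon f}=\mathrm{id}+\varepsilon^2X_K+O(\varepsilon^3)$ uniformly, where
\[
K=\Delta^{-2}\int\{\psi^{(1)},\Delta\psi^{(1)}\}\,dt+\frac12\int\{\xi,\psi^{(1)}\}\,dt
=\frac1{4\pi}\int_\RR|\hat f(\lambda)|^2S_{i\lambda}\,d\lambda .
\]
For the last equality, note that $\psi^{(1)}$ has Fourier transform $\hat f(\lambda)\psi_{i\lambda}$, symmetrize Parseval's formula in $\pm\lambda$, and use $\Delta\psi_z=(\Delta^2\psi_z-1)/z$. The $\lfloor t/\varepsilon^2\rfloor$-th power of $\Phi_{\varepsilon f}$ tends to the time-$t$ map of $K$. Finally, take $f=\frac{d}{dt}(T^{-1/2}\rho(t/T)\sin\lambda t)$ with a bump function $\rho$. As $T\to\infty$, $K$ tends to a positive multiple of $S_{i\lambda}$.
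\end{proof}

Let $E$ be the real span of the functions $S_{i\lambda}$, and let $\bar E_{\mathbb C}$ be the closure of its complexification in $C^\infty(\bar D)$. By the Hahn--Banach theorem and the identity theorem, $S_z\in\bar E_{\mathbb C}$ whenever $\im z>0$.

\subsection{Boundary Waves and the Loss of Self-Recovery}

Let $\gamma(s)$ parametrize $\partial D$ counterclockwise by arc length, with inward normal $n(s)$ and curvature $k(s)$. Let $d$ be the distance to $\partial D$, and let $D^\circ$ be $D$ minus the cut locus of $\partial D$. It is known that $D^\circ$ is open and of full measure, that $d$ is smooth on $D^\circ\cup\partial D$, and that $(s,t)\mapsto\gamma(s)+tn(s)$ identifies $D^\circ$ with a region $0<t<c(s)$, where $c$ is continuous; see \cite{LN}. In particular $D^\circ$ is connected, and $t=d$ there.

Let $\tau$ solve $\Delta\tau=-1$ with $\tau=0$ on $\partial D$, and put $g(s)=\partial_n\tau>0$. Serrin's theorem \cite{Se} says that $g$ is constant only if $D$ is a disc. On $D^\circ$ define
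\[
a_0=\frac{g(s)}{\sqrt{1-k(s)t}},\qquad b=a_0\,\nabla^2\tau(\nabla d,\nabla^\perp d).
\]
We have $\tau=gt+\frac12(kg-1)t^2+O(t^3)$ and $\nabla^2\tau(\nabla d,\nabla^\perp d)=-\partial_t\big(\tau_s/(1-kt)\big)$. Therefore
\begin{equation}\label{eq:b}
-b=gg'+t\left(k'g^2+\tfrac72kgg'\right)+O(t^2).
\end{equation}
Fix $\delta>0$ such that $\{0<d\le4\delta\}\subset D^\circ$, and let $\cN=\{0<d<\delta\}$.

We need the usual boundary-layer expansion of $\Psi_\sigma=\sigma^2\psi_{\sigma^2}$. For $j\ge1$, define a harmonic function $h_j$ on $D$ and a function $a_j$ on $D^\circ$ recursively by
\[
h_j=-a_{j-1}\ \text{ and }\ a_j=\partial_nh_j+\partial_na_{j-1}\ \text{ on }\partial D,\qquad
2\nabla d\cdot\nabla a_j+a_j\Delta d=\Delta a_{j-1}.
\]
Let $\eta$ be a smooth cutoff equal to $1$ for $d\le2\delta$ and to $0$ for $d\ge3\delta$. Put
\[
P_\sigma=\tau+\sum_{j=1}^{N+1}\sigma^{-j}h_j,\qquad a_\sigma=\sum_{j=0}^N\sigma^{-j}a_j,\qquad w_\sigma=\sigma^{-1}\eta\, e^{-\sigma d}a_\sigma .
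\]
Then $(\Delta-\sigma^2)(e^{-\sigma d}a_\sigma)=\sigma^{-N}e^{-\sigma d}\Delta a_N$, and $P_\sigma+w_\sigma$ is clamped up to $O(|\sigma|^{-N})$. A clamped solution of $\Delta^2v-z\Delta v=F$ satisfies $\|\Delta v\|^2+z\|\nabla v\|^2=\int F\bar v$. With elliptic regularity, this bounds the resolvent by a power of $|z|$ when $z$ has distance at least $1$ from $(-\infty,0]$. For such $z=\sigma^2$ with $\re\sigma>0$, it follows that
\begin{equation}\label{eq:layer}
\|\Psi_\sigma-P_\sigma-w_\sigma\|_{C^r}=O\big(|\sigma|^{c_r}(|\sigma|^{-N}+e^{-2\delta\re\sigma})\big).
\end{equation}

We apply this to $\sigma$ and to $\sigma'=-i\sigma$, where
\begin{equation}\label{eq:range}
\re\sigma=\mu:=M\log\kappa,\qquad|\im\sigma-\kappa|\le\sqrt\kappa,\qquad\kappa\to\infty .
\end{equation}
Exponents denoted by $c$ or $c_r$ may change from line to line, but they never depend on $M$ or $N$. The function
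\[
G_\sigma=\tfrac\sigma4\,\Delta^{-2}Q(\Psi_\sigma,\Psi_{\sigma'})
\]
is a multiple of $S_{\sigma^2}$, so it belongs to $\bar E_{\mathbb C}$. If $\Delta P=-1$, then $Q(\cdot,P)=-[\Delta^2,X_P]$ is an operator of order four, and
\begin{equation}\label{eq:symbol}
Q(e^{-\sigma d}B,P)=e^{-\sigma d}\big(4\sigma^4\,\nabla^2P(\nabla d,\nabla^\perp d)\,B+\text{lower powers of }\sigma\big).
\end{equation}

\begin{lemma}\label{lem:wave}
For every $\chi\in C_c^\infty(0,\delta)$ and every $r$, there are $W_\kappa\in\bar E_{\mathbb C}$ such that
\[
W_\kappa=e^{-i\kappa d}B_\kappa+O(\kappa^{-r})\quad\text{in }C^r(\bar D),
\]
where $B_\kappa$ is supported in the support of $\chi(d)$ and $B_\kappa\to\chi(d)b$ in $C^\infty$.
\end{lemma}
\begin{proof}
Call a function of $\sigma$ \emph{tame} if it is holomorphic on the disc $|\sigma-i\kappa|\le\kappa/2$ and each of its $C^r$ norms is bounded there by a power of $\kappa$. The terms $Q(P_\sigma,P_{\sigma'})$, $Q(P_\sigma,w_{\sigma'})$ and $Q(w_\sigma,w_{\sigma'})$ are Laurent polynomials in $\sigma$ multiplied by $1$, $e^{i\sigma d}$ and $e^{(i-1)\sigma d}$, respectively. These factors are bounded on the disc, so the three terms are tame.

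By \eqref{eq:symbol}, $\frac\sigma4Q(w_\sigma,P_{\sigma'})$ is $e^{-\sigma d}$ times a Laurent polynomial with leading term $\sigma^4\eta b$. The operator $e^{\sigma d}\Delta^2e^{-\sigma d}$ has leading term $\sigma^4$, so we can invert $\Delta^2$ on this expression recursively, to any order. The result has boundary data that are Laurent polynomials in $\sigma$, so the biharmonic function needed to make it clamped is tame. In the range \eqref{eq:range} we obtain
\[
G_\sigma=e^{-\sigma d}\sum_{j=0}^{N+4}\sigma^{-j}b_j+\text{tame}+O\big(\kappa^{c_r}(\kappa^{-N}+\kappa^{-2M\delta})\big)\quad\text{in }C^r,\qquad b_0=\eta b .
\]

Let $m(\zeta)=\int\chi(t)e^{\zeta t}dt$. On the line $\re\zeta=\mu$ we have $|m(\zeta)|\le C_p\kappa^{M\delta}|\zeta|^{-p}$ for all $p$, and
\begin{equation}\label{eq:laplace}
\frac1{2\pi i}\int_{\re\zeta=\mu}\zeta^lm(\zeta)e^{-\zeta t}d\zeta=(-1)^l\chi^{(l)}(t).
\end{equation}
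Define $W_\kappa=\frac1{2\pi i}\int m(\zeta)G_{i\kappa+\zeta}\,d\zeta$, integrated over the part of this line where $|\im\zeta|\le\sqrt\kappa$. Replace the tame term and the powers $\sigma^{-j}$ by their Taylor polynomials in $\zeta$. By Cauchy's estimates, each additional degree gains a factor $\kappa^{-1/2}$ in the remainder. Extending the integral to the whole line then costs less than any power of $\kappa$.

By \eqref{eq:laplace} at $t=0$, the Taylor polynomial of the tame term contributes nothing. The first term contributes $e^{-i\kappa d}B_\kappa$, where $B_\kappa$ is $\chi(d)b$ plus finitely many terms $O(\kappa^{-1})\chi^{(l)}(d)b_j$. The last term contributes $O(\kappa^{c_r}(\kappa^{M\delta-N}+\kappa^{-M\delta}))$. It remains to choose $M$, and then $N$, large enough.
\end{proof}

\begin{theorem}[Self-Recovery Characterizes the Disc]\label{thm:disc}
Under A1), $\Phi_f$ is the identity for every maneuver $f$ if and only if $D$ is a disc.
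\end{theorem}
\begin{proof}
The case of the disc is due to \cite{CJ3}. There $\psi$ is radial, the bracket in \eqref{eq:NS} vanishes, and the particle at radius $r$ turns by the angle $\partial_r\xi/r$. This tends to $0$ by \eqref{eq:momentum}. Conversely, suppose $\Sigma=\{\mathrm{id}\}$. Then $E=0$ by Lemma \ref{lem:drift}, and $b=0$ on $\cN$ by Lemma \ref{lem:wave}. By \eqref{eq:b}, $g$ is constant, so $D$ is a disc.
\end{proof}

The same wave can be detected far from the wall.

\begin{lemma}\label{lem:arc}
Suppose that every function in $E$ is constant on a smooth arc $\Gamma\subset D^\circ$. Then $b\,d'=0$ on $\Gamma$, where $d'$ is the derivative of $d$ along $\Gamma$.
\end{lemma}
\begin{proof}
Suppose that $b\,d'\ne0$ at $x_0\in\Gamma$. Take $\sigma=\mu+i\kappa$ and $N\ge2M\delta$. The function $v=\Delta\Psi_\sigma+1$ solves $(\Delta-\sigma^2)v=0$ in $D$. Let $\vartheta$ be a cutoff that vanishes near the cut locus and equals $1$ near $\partial D$ and near the shortest segment from $x_0$ to $\partial D$. Put $u=v-\sigma\vartheta e^{-\sigma d}a_\sigma$.

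By \eqref{eq:layer}, the boundary value $u_\partial$ of $u$ is $O(\kappa^ce^{-2\delta\mu})$ in $C^2$. The function $u_0=u-\eta e^{-\sigma d}u_\partial(s)$ vanishes on $\partial D$ and solves $(\Delta-\sigma^2)u_0=F$, where
\[
|F|\le C\kappa^ce^{-\mu d}\big(e^{-2\delta\mu}+\mathbf 1_{\operatorname{supp}\nabla\vartheta}\big).
\]
We have $d(x)+|x-x_0|\ge d(x_0)$, with equality only on the segment. Hence
\[
|F(x)|\le C\kappa^ce^{-\mu(d(x_0)+4\beta-|x-x_0|)}
\]
for some $\beta\in(0,\delta/2)$ independent of $M$. Let $\rho=e^{-(1-\varepsilon)\mu|x-x_0|}$ with $\varepsilon=\beta/\operatorname{diam}D$. Multiplying the equation by $\bar\sigma\rho^2\bar u_0$ and taking real parts gives
\[
\varepsilon\mu\int\rho^2\big(|\nabla u_0|^2+|\sigma u_0|^2\big)\le\int\rho^2|F|\,|\sigma u_0| .
\]
Thus $\|\rho u_0\|_{L^2}\le C\kappa^ce^{-\mu(d(x_0)+3\beta)}$. On a sufficiently small ball $B$ about $x_0$, of radius less than $\beta$, interior regularity now gives $\|u\|_{C^4(B)}\le C\kappa^{c-M\beta}\inf_Be^{-\mu d}$. Fix $M$ so large that $c-M\beta\le-1$.

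Write $\Psi_\sigma=\sigma^{-2}v+P$, and likewise $\Psi_{\sigma'}=\sigma'^{-2}v'+P'$, so that $\Delta P=\Delta P'=-1$. Since $\re\sigma'^2\ge\kappa^2/2$, the function $v'$ and its derivatives are smaller on $B$ than any power of $\kappa$. By \eqref{eq:layer} and interior estimates for harmonic functions, $P'=\tau+O(\kappa^{-1})$ and $P=O(\kappa^c)$ in every $C^r(B)$, with $c$ independent of $r$. Apply \eqref{eq:symbol} to $Q(\sigma^{-2}v,P')$ and invert $\Delta^2$ recursively, as before. On a smaller ball we obtain
\[
G_\sigma=e^{-\sigma d}\big(b+o(1)\big)+Z_\sigma ,
\]
where $o(1)$ is uniform, $Z_\sigma=O(\kappa^c)$ and $\Delta^2Z_\sigma=\frac\sigma4Q(P,P')$. After shrinking the ball again, every derivative of $Z_\sigma$ is $O(\kappa^c)$ with one and the same $c$.

Parametrize $\Gamma$ near $x_0$ by $t=d$, and integrate $G_\sigma$ against $\chi(t)e^{\sigma t}$, where $\chi\ge0$ is a bump function near $d(x_0)$. The function $G_\sigma$ is constant on $\Gamma$ and is $O(\kappa^c)$. Repeated integration by parts shows that the integrals of both $G_\sigma$ and $Z_\sigma$ tend to $0$. Hence $\int\chi b\,dt=0$, a contradiction.
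\end{proof}

\subsection{Reversal of the Drift}

Lemma \ref{lem:arc} suggests the following assumption, which is in force for the rest of Section 2.
\begin{itemize}
\item[A2)] There is no smooth arc in $D^\circ$ along which $\psi_0$ is constant and $b\,d'$ vanishes identically.
\end{itemize}
It involves only the distance function and the two static solutions $\tau$ and $\psi_0$. It implies that $b$ vanishes on no open set, so $D$ is not a disc.

Let $A$ be the union of the nonconstant periodic orbits of $\phi_\theta$. It is open, and it has full measure by Sard's theorem and the analyticity of $\psi_0$. Its components are annuli with analytic action-angle coordinates $(I,q)$, $q\in\TT$, in which $X_H=H_I\partial_q-H_q\partial_I$. We regard $I$ as a point in the disjoint union of the action intervals. A function $e(I)$ defines the \emph{twist} $T_e(I,q)=(I,q+e(I))$. We orient the coordinates so that $\phi_\theta=T_{\theta\omega}$ with $\omega(I)>0$.

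The outer boundary of each annulus contains a zero of $\nabla\psi_0$, since otherwise it would consist of periodic orbits. So the period is unbounded on each annulus, and by analyticity
\begin{equation}\label{eq:twist}
\omega'(I)\ne0\quad\text{except at isolated points.}
\end{equation}
For a function $p(I,q)$, let $p_n(I)$ be its Fourier coefficients in $q$, and put $\langle p\rangle=p_0$. Let $\mathcal F$ be the space of continuous functions of $I$ with values in $C^\infty(\TT)$, with locally uniform convergence.

\begin{lemma}\label{lem:average}
Let $\mathcal C$ be a closed convex cone in $\mathcal F$ or in $C^\infty(A)$ that is invariant under $p\mapsto p\circ\phi_s$ for all $s$. If $p\in\mathcal C$, then $\langle p\rangle\in\mathcal C$. The elements of $\mathcal C$ with $\langle p\rangle=0$ form a linear space, which is invariant under $\omega\partial_q$ and $(\omega\partial_q)^{-1}$.
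\end{lemma}
\begin{proof}
We have
\[
\int e^{-s^2/T^2}p\circ\phi_s\,ds=\sqrt\pi\,T\sum_ne^{-(Tn\omega)^2/4}p_ne^{inq}.
\]
Dividing by $\sqrt\pi\,T$ and letting $T\to\infty$ gives the first claim. If $\langle p\rangle=0$, the integral itself tends to $0$. For a bump function $\rho$, there is a constant $C$ with $Ce^{-s^2/T^2}-\rho(s)\ge0$ for all $T\ge1$. Hence $-\int\rho(s)\,p\circ\phi_s\,ds\in\mathcal C$, and letting $\rho$ concentrate at $0$ gives $-p\in\mathcal C$. Finally, $\omega\partial_qp$ is a limit of difference quotients, and $(\omega\partial_q)^{-1}p=-\lim_{\varepsilon\to0+}\int_0^\infty e^{-\varepsilon s}p\circ\phi_s\,ds$.
\end{proof}

\begin{lemma}\label{lem:echo}
Let $e(I)$ be continuous. If $T_{te}\in\Sigma$ for all $t\ge0$, then $T_{te}\in\Sigma$ for all $t\in\RR$.
\end{lemma}
\begin{proof}
\emph{Step 1: an additional angle.} Define $\iota_\theta:A\to A\times\TT$ by $\iota_\theta(I,q)=(I,q,\theta\omega(I))$, and call the last coordinate $\alpha$. Let $\tilde\Sigma$ be the set of continuous maps $\Lambda$ of $A\times\TT$ that preserve $I$ and for which there are $h_\theta\in\Sigma$ with
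\[
\operatorname{dist}(\iota_\theta\circ h_\theta,\Lambda\circ\iota_\theta)\to0\quad\text{in measure as }\theta\to\infty .
\]
Since the maps $h_\theta$ preserve area, $\tilde\Sigma$ is closed under composition. It is also closed under locally uniform limits and under conjugation by $\phi_s$, and it contains every continuous twist that belongs to $\Sigma$. Here twists act trivially on $\alpha$.

For $p\in\mathcal F$ and $m\in\mathbb Z$, let $\Lambda^m_p$ be the time-one map of the Hamiltonian $p(I,q+m\alpha)$ on the torus with coordinates $(q,\alpha)$, with $I$ as a parameter:
\[
\Lambda_p^m(q,\alpha)=\big(q+m\,p_q(I,q+m\alpha),\ \alpha-p_q(I,q+m\alpha)\big).
\]
Note that $\Lambda^m_p\Lambda^m_{\tilde p}=\Lambda^m_{p+\tilde p}$. Let $\mathcal K$ be the set of $p$ with $\langle p\rangle=0$ such that $\Lambda^m_{tp}\in\tilde\Sigma$ for all $m$ and all $t\ge0$. By Lemma \ref{lem:average}, $\mathcal K$ is a closed linear space, invariant under $(\omega\partial_q)^{\pm1}$.

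By Lemma \ref{lem:arc} and A2), some $S=S_{i\lambda}$ has $\{\psi_0,S\}\not\equiv0$. Let $h_\theta\in\Sigma$ consist of $\phi_{m\theta}$, then the time-$t/\theta$ map of $S$, and then $\phi_{-m\theta}$. It changes $I$ by $-(t/\theta)S_q(I,q+m\alpha)+O(\theta^{-2})$, where $\alpha=\theta\omega(I)$. So it changes $\alpha$ by $-t\omega'S_q+O(\theta^{-1})$ and $q$ by $mt\omega'S_q+O(\theta^{-1})$, locally uniformly. This shows that
\[
p^*=\omega'\,(S-\langle S\rangle)\in\mathcal K .
\]

\emph{Step 2: twists in both directions.} For $p\in\mathcal K$ put $w[p]=\omega\sum_{n>0}n^4|p_n|^2$. We claim that $T_{tw[p]}\in\Sigma$ for all $t\in\RR$.

Consider the Hamiltonians on the torus, depending continuously on $I$, whose flows lie in $\tilde\Sigma$ for all real times. By the product and commutator formulas for flows, they form a closed Lie algebra. As in Lemma \ref{lem:average}, it is invariant under averaging in $q$. It contains $p(I,q)$ and $\omega p_q(I,q+m\alpha)$. The $q$-average of their bracket is
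\[
\pm2m\,\omega\sum_{n>0}n^3|p_n|^2\sin(nm\alpha).
\]
Hence the algebra contains $\omega\sum_{n>0}n^3|p_n|^2F(n\alpha)$ for every odd trigonometric polynomial $F$. The flow of this Hamiltonian fixes $\alpha$ and moves $q$ with speed $\omega\sum_{n>0}n^4|p_n|^2F'(n\alpha)$.

Let $1-F'$ run through the Fej\'er kernels of mean one. Then $F'\to1$ almost everywhere while $\|F'\|_{L^1}$ stays bounded, so the speed tends to $w[p]$ in measure with respect to $dI\,d\alpha$. By \eqref{eq:twist} and the Riemann--Lebesgue lemma, the image of $dI$ under $I\mapsto(I,\theta\omega(I))$ tends weakly to $dI\,d\alpha/2\pi$. The claim follows by first choosing $F$ and then taking $\theta$ large.

\emph{Step 3: multipliers.} Let $e$ be any function as in the statement, and let $p\in\mathcal K$. As $t\to0+$,
\[
\Lambda^m_{p/t}\,T_{te}\,\Lambda^m_{-p/t}=T_{te}\,\Lambda^m_{(p\circ T_{te}-p)/t}\longrightarrow\Lambda^m_{ep_q}.
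\]
Thus $\mathcal K$ is invariant under $e\partial_q$, and hence under multiplication by $e/\omega$. By Step 2, the same applies to $w=w[p^*]$ in place of $e$. By polynomial approximation, $\mathcal K$ is invariant under multiplication by any continuous function of $e/\omega$ and $w/\omega$.

Let $e_\pm$ be the positive and negative parts of $e$, and use the multiplier $\rho=(e_\pm/(w+\varepsilon\omega))^{1/2}$. By Step 2, $\Sigma$ contains the twists by all real multiples of
\[
w[\rho p^*]=\frac{w}{w+\varepsilon\omega}\,e_\pm .
\]
We have $w>0$ almost everywhere, by \eqref{eq:twist} and the analyticity of $\{\psi_0,S\}$. Letting $\varepsilon\to0$ gives $T_{te_\pm}\in\Sigma$ for all $t\in\RR$, and the lemma follows.
\end{proof}

Let $\fg$ be the Lie algebra generated by $\psi_0$ and $E$, and let $\fh$ be the closure of $[\fg,\fg]$ in $C^\infty(\bar D)$.

\begin{lemma}\label{lem:flows}
If $H\in\fh$ has compact support in $A$, then its flow lies in $\Sigma$.
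\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of $H\in C^\infty(A)$ with the following property. Whenever the flow of $H$ exists in $A$ on a compact set $K$ up to a time $t\ge0$, its time-$t$ map on $K$ is a limit in measure of restrictions of elements of $\Sigma$. Such limits can be composed, because all the maps preserve area. Hence $\mathcal C$ is a closed convex cone, invariant under the $\phi_s$, and $\mathcal L=\mathcal C\cap(-\mathcal C)$ is a closed Lie algebra, invariant under $\{\psi_0,\cdot\}$.

Let $S=S_{i\lambda}$. Then $S\in\mathcal C$, so $\langle S\rangle\in\mathcal C$ by Lemma \ref{lem:average}. The flow of $\langle S\rangle$ consists of twists, so $\langle S\rangle\in\mathcal L$ by Lemma \ref{lem:echo}. Therefore $S-\langle S\rangle\in\mathcal C$, and Lemma \ref{lem:average} puts this function in $\mathcal L$. We conclude that $E\subset\mathcal L$. Thus $\fg\subset\mathcal L+\RR\psi_0$, and $\fh\subset\mathcal L$.
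\end{proof}

\subsection{Rearrangement of a Small Region}

Let $R$ be the group of rotations of the plane that preserve $D$. It is finite and cyclic, because $D$ is not a disc. By uniqueness, the solutions of \eqref{eq:NS} and the elements of $\fg$ are $R$-invariant. Thus $\Sigma$ is contained in the group $\cM_R$ of elements of $\cM$ that commute with $R$.

Let $\mathcal G$ be the group generated by the flows of $\psi_0$ and the $S_{i\lambda}$, for all real times. We use the orbit theorem \cite{Na,Su}: the orbits of a family of analytic vector fields are immersed submanifolds, and their tangent spaces are the values of the generated Lie algebra. We apply it to the actions of $\mathcal G$ on $D$, on $D\times D$, and on the bundle of tangent lines of $D$. Fields that come from the closure of $\fg$ are also tangent to the orbits.

By Lemma \ref{lem:arc} and A2), there is no arc in $D^\circ$ on which all elements of $\fg$ are constant. So no one-dimensional orbit meets $D^\circ$. The set of fixed points is analytic and contains no arc in $D^\circ$, so it is discrete there. Since $D^\circ$ is connected, one open orbit $U$ contains all of $D^\circ$ except a discrete set of fixed points.

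On $\cN$, write $\cD H=\{d,H\}$. This is the derivative of $H$ with respect to arc length along the closed curves $L_t=\{d=t\}$.

\begin{lemma}\label{lem:dense}
The points at which $\cD^2H\ne0$ for some $H\in\fg$ are dense in $\cN$.
\end{lemma}
\begin{proof}
Since $[X_d,X_H]=X_{\cD H}$, the field $X_H$ preserves the line field $\RR X_d$ exactly where $\cD^2H=0$. Suppose that this holds on an open set for all $H\in\fg$. Then $\mathcal G$ has a two-dimensional orbit $O$ in the bundle of tangent lines that projects onto $U$ by a local diffeomorphism.

Let $x\in\cN\cap U$ with $b(x)\ne0$, and take $\chi(d(x))=1$ in Lemma \ref{lem:wave}. At $x$, the gradient of $\kappa^{-2}\re(e^{i\kappa d(x)}W_\kappa)$ tends to $0$, and its Hessian tends to $-b\,\nabla d\otimes\nabla d$. The limit acts on the tangent plane as a shear, which moves every line except $\RR X_d$. As $O$ has no nonzero vertical tangent vectors, it coincides with $\RR X_d$ over all such $x$.

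Hence $\cD^2\psi_0=0$ on a dense subset of $\cN$, and so on all of $\cN$. Then $\psi_0$ is constant on each closed curve $L_t$, contrary to A2).
\end{proof}

Fix $x_0\in\cN\cap U\cap A$ and $H_1\in\fg$ such that $b$, $\cD H_1$ and $\cD^2H_1$ are nonzero at $x_0$, and no nontrivial element of $R$ fixes $x_0$. The next lemma rules out hidden symmetries.

\begin{lemma}\label{lem:separate}
If $d(y_0)=d(x_0)$ and $\cD H(y_0)=\cD H(x_0)$ for all $H\in\fg$, then $y_0\in Rx_0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the orbit of the pair.} The point $y_0$ is not fixed by $\mathcal G$, so it lies in $U$. The orbit $O$ of $(x_0,y_0)$ therefore projects submersively onto $U$ in each factor. By hypothesis, the differential of $d(x)-d(y)$ annihilates its tangent space at $(x_0,y_0)$. Hence $\dim O\le3$.

The field $(X_d(x),0)$ cannot be tangent to $O$ on an open subset with $x\in\cN$. Otherwise its brackets $(X_{\cD H}(x),0)$ with the diagonal fields would be tangent too, and Lemma \ref{lem:dense} would give $\dim O=4$.

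Suppose that $d(x)<\min(d(y),\delta)$ somewhere on $O$. Then this holds, together with $b(x)\ne0$, on an open subset of $O$. At each point of that subset, apply Lemma \ref{lem:wave} with $\chi=1$ at $d(x)$ and $\chi=0$ near $d(y)$. The functions $\kappa^{-1}\im(e^{i\kappa d(x)}W_\kappa)$ show that $(X_d(x),0)$ is tangent to $O$, which is impossible. The same argument applies with the factors exchanged. Thus $d(x)=d(y)$ on $O$ whenever $x\in\cN$. If $\dim O$ were $3$, then $O$ would be locally open in the hypersurface $d(x)=d(y)$, and $(X_d(x),0)$ would again be tangent. So $\dim O=2$.

It follows that $O$ is locally the graph of a local diffeomorphism $\varsigma$ that preserves every $X_H$, $H\in\fg$. The first projection $O\to U$ is a covering, since compositions of flows provide evenly covered neighborhoods. The Jacobian $J$ of $\varsigma$ is invariant under $\mathcal G$, so it is constant on $O$. Hence $\nabla(H\circ\varsigma)=J\nabla H$ for all $H$ in the closure of $\fg$. Applying this to $W_\kappa$, we find that on $\cN$
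\begin{equation}\label{eq:hidden}
d\circ\varsigma=d,\qquad b\circ\varsigma=Jb,\qquad\varsigma_*X_d=JX_d .
\end{equation}

\emph{Step 2: extension to the wall.} Let $v\in\TT$ be the normalized arc length on $L_t$, measured from $s=0$. By \eqref{eq:b} and Serrin's theorem, $b$ is not constant on $L_0=\partial D$. So for some $n\ge1$ and $t_1>0$, the Fourier coefficient $\hat b_n(t)$ of $b$ with respect to $v$ is nonzero for $0\le t\le t_1$.

All but countably many of the curves $L_t$ lie in $U$. Continue a branch of $\varsigma$ along such a curve, with $t\le t_1$. By \eqref{eq:hidden} it has the form $v\mapsto Jv+\ell$, and comparing the maxima of $|b|$ gives $J=\pm1$. Moreover, $e^{in\ell}=1$ if $J=1$, and $e^{in\ell}=-\hat b_{-n}(t)/\hat b_n(t)$ if $J=-1$.

These equations define $n$ smooth maps of the closed collar $0\le d\le t_1$, no two of which agree on any $L_t$. One of them, $\varsigma_0$, agrees with a branch of $\varsigma$ on a sequence of curves $L_{t_j}$ with $t_j\to0$. Therefore $b\circ\varsigma_0-Jb$ vanishes at $t=0$ together with its $t$-derivative.

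\emph{Step 3: the symmetry is a rotation.} In the coordinates $(s,t)$, write
\[
\varsigma_0(s,t)=\big(s_0+J(s+t\,u(s))+O(t^2),\ t\big),
\]
where $u$ is periodic. Put $\tilde k(s)=k(s_0+Js)$ and $\tilde g(s)=g(s_0+Js)$. Since $\varsigma_0$ preserves the length $(1-kt)\,|ds|$ on $L_t$, we have $u'=\tilde k-k$.

Now insert \eqref{eq:b} into $b\circ\varsigma_0=Jb+O(t^2)$. At order zero, $\tilde g^2-g^2$ is constant. It has mean zero, so $\tilde g=g$. At order one,
\[
g^2u''+\tfrac72gg'u'+(gg')'u=0 .
\]
Multiplying by $g^{3/2}u$ and integrating by parts over $\partial D$ gives
\[
\int g^{3/2}\Big(\big((gu)'\big)^2+\tfrac12(g'u)^2\Big)ds=0 .
\]
Since $g$ is not constant, $u=0$. Thus $\tilde k=k$, and $s\mapsto s_0+Js$ is induced by an isometry $\varrho$ of $D$. This isometry satisfies \eqref{eq:hidden}, so it is one of the $n$ maps above. It agrees with $\varsigma_0$ on $L_0$, so $\varrho=\varsigma_0$ on the collar.

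If $J=-1$, the identities $\psi_0\circ\varrho=\psi_0$ and $\nabla(\psi_0\circ\varsigma)=-\nabla\psi_0$ make $\psi_0$ constant on $L_{t_j}$, contrary to A2). Hence $\varrho\in R$. The graph of $\varrho$ is invariant under $\mathcal G$ and meets $O$, so it contains $O$. Therefore $y_0=\varrho x_0$.
\end{proof}

Let $V$ be a set whose images under $R$ are disjoint. We write $\cM(V)$ for the group of area-preserving bijections of $V$, extended equivariantly to $RV$ and by the identity elsewhere.

\begin{lemma}\label{lem:local}
There is a nonempty open set $V\subset U$ such that $\cM(V)\subset\Sigma$.
\end{lemma}
\begin{proof}
We have
\begin{align*}
\{H,e^{-i\kappa d}B\}&=e^{-i\kappa d}\big(i\kappa B\,\cD H+\{H,B\}\big),\\
\{e^{-i\kappa d}B,e^{i\kappa d}\tilde B\}&=-i\kappa\,\cD(B\tilde B)+\{B,\tilde B\}.
\end{align*}
By the first identity, brackets with elements of $\fg$ multiply the limiting amplitude in Lemma \ref{lem:wave} by any product of functions $\cD H$. Now bracket such a wave with the complex conjugate of a wave from Lemma \ref{lem:wave}, divide by $-i\kappa$, and let $\kappa\to\infty$. Since $r$ in that lemma is arbitrary, we obtain
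\begin{equation}\label{eq:module}
\cD\big(\chi(d)\,b^2\,P\big)\in\fh
\end{equation}
for every $\chi\in C_c^\infty(0,\delta)$ and every polynomial $P$ in $d$ and the functions $\cD H$, $H\in\fg$.

The pair $(d,\cD H_1)$ is a coordinate system on a neighborhood $V_0$ of $x_0$. By Lemma \ref{lem:separate} and compactness, there is an $R$-invariant map $\Theta=(d,\cD H_1,\dots,\cD H_l)$ with $\Theta(x_0)\notin\Theta(\bar\cN\setminus RV_0)$. Let $V_1\subset U\cap A$ be a sufficiently small neighborhood of $x_0$. Every smooth $R$-invariant function with compact support in $RV_1$ is then a smooth function of $\Theta$ on $\bar\cN$, and hence a $C^\infty$ limit of polynomials in $\Theta$. Since $b\ne0$ on $V_1$, \eqref{eq:module} shows that $\cD F\in\fh$ for every such function $F$. By Lemma \ref{lem:flows}, the flow of $\cD F$ lies in $\Sigma$.

We may take $V_1$ to be a rectangle in area-preserving coordinates $(y_1,y_2)$ with $\cD=\partial/\partial y_1$. Let $V$ be its left half, and let $H\in C_c^\infty(V)$. Choose $\rho(y_1)$ with integral one, supported in a short interval of the right half. Then $H-\rho(y_1)\int H\,dy_1$ has the form $\cD F$, and its flow agrees with that of $H$ outside a set of small area. So the flow of $H$, extended equivariantly, lies in $\Sigma$.

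Such flows can approximately exchange any two adjacent cells of a grid, and permutations of the cells of fine grids approximate every area-preserving map of a rectangle \cite{BG}. Hence these flows generate a dense subgroup of $\cM(V)$.
\end{proof}

\subsection{Rearrangement of the Whole Fluid}

\begin{theorem}[Arbitrary Rearrangement]\label{thm:main}
Suppose that $D$ satisfies A1) and A2). Then $\Sigma=\cM_R$. In other words, let $\Phi$ be a measurable area-preserving bijection of $D$ that commutes with the rotations preserving $D$, and let $\varepsilon_0,\varepsilon>0$ and $1\le p<\infty$. Then there is an angular velocity $\Omega\in C_c^\infty(0,\infty)$ such that $f=2\dot\Omega$ satisfies
\[
|f|\le\varepsilon_0\qquad\text{and}\qquad\|\Phi_f-\Phi\|_{L^p(D)}<\varepsilon .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: almost every particle can be brought to $RV$.} Let $V$ be as in Lemma \ref{lem:local}. Let $\mathcal G^+$ be the semigroup generated by the maps $\phi_\theta$ and the forward flows of the $S_{i\lambda}$. The open set $K=\bigcup_{h\in\mathcal G^+}h^{-1}(RV)$ satisfies $h^{-1}K\subset K$ for $h\in\mathcal G^+$. Since area is preserved, $K$ is invariant modulo null sets. Hence $X_H\cdot\nabla\mathbf 1_K=0$ in the sense of distributions for the generators, and so for all $H\in\fg$. Thus $\mathbf 1_K$ is constant on $U$, and $K$ has full measure.

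Given $\varepsilon>0$, finitely many of the sets $h^{-1}(RV)$, say $n$, cover all but area $\varepsilon/2$. So any set of area at least $\varepsilon$ has a part of area at least $\varepsilon/2n$ that one element of $\mathcal G^+$ carries into $RV$.

\emph{Step 2: $\Sigma$ is a group.} Let $h_1\in\Sigma$. Apply Step 1 repeatedly to the particles that have not yet visited $RV$. We find $h_2,\dots,h_l\in\mathcal G^+$ such that, with $P_j=h_j\cdots h_1$, the sets $P_j^{-1}(RV)$ cover all but area $\varepsilon$. By appending one map $\phi_\theta$, we arrange that the times of all the factors $\phi$ add up to zero.

Insert an element of $\cM(V)$ after each $h_j$. By Lemmas \ref{lem:drift} and \ref{lem:local}, the new product has the form $P=h'h_1$ with $h'\in\Sigma$. It can also be written as
\[
P=P_l\,u_l\cdots u_1,\qquad u_j\in\cM(P_j^{-1}V)\text{ arbitrary.}
\]
Pass to the quotient $D/R$. Let $B_j$ be the set of points of $P_j^{-1}V$ whose $P_l$-orbit meets no $P_i^{-1}V$ with $i<j$. Choose $u_j$ to be the inverse of the first-return map of $P_l$ on $B_j$, and the identity elsewhere.

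Starting from $x\in B_j$, the map $P$ follows the $P_l$-orbit of $u_jx$ until its first return to $B_j$, and that return is at $x$. By Poincar\'e recurrence, almost every point whose $P_l$-orbit meets some $B_j$ is therefore periodic for $P$. Since $R$ is finite, the same holds in $D$. So for large $m$, the map $P^{m!}=(P^{m!-1}h')h_1$ is the identity outside a set of area $2\varepsilon$. As $\varepsilon$ is arbitrary, $h_1^{-1}\in\Sigma$.

\emph{Step 3: $\Sigma$ is all of $\cM_R$.} By Step 2 and Lemma \ref{lem:drift}, $\mathcal G$ normalizes $\Sigma$. Hence every point of $U$ has a neighborhood $V'$ with $\cM(V')\subset\Sigma$.

Let $B$ and $B'$ be sets whose $2|R|$ images under $R$ are disjoint, and let $j:B\to B'$ be an area-preserving bijection. The \emph{swap} along $j$ is the element of $\cM_R$ that equals $j$ on $B$, $j^{-1}$ on $B'$, and the identity outside $RB\cup RB'$.

Let $x,y\in U$ lie in distinct free orbits of $R$. Join them by a finite chain of points in distinct free orbits, with consecutive points in a common set $V'$. If $B$ and $B'$ are close enough to $x$ and $y$, we can factor $j$ through sets of the same area near the points of the chain. The swap along $j$ is then a product of swaps in the groups $\cM(V')$, just as a transposition is a product of adjacent transpositions. A general swap splits, modulo null sets, into countably many disjoint swaps of this kind. So $\Sigma$ contains all swaps.

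Finally, identify $D$ with $R\times[0,1]$ as a measure space, after normalizing the area. An element of $\cM_R$ has the form $(\varrho,x)\mapsto(\varrho\,c(x),Tx)$. By the weak approximation theorem \cite{Hal}, it is a limit of such maps in which $T$ permutes the intervals of a fine dyadic partition by translations and $c$ is constant on each interval. By changing $c$ on one interval, we make the product of its values the identity. The map is then a product of swaps. Hence $\Sigma=\cM_R$.
\end{proof}

\begin{corollary}[Mixing and Unmixing]
Suppose that A1) and A2) hold. Let $c_0,c_1\in L^p(D)$, $1\le p<\infty$, be $R$-invariant dye concentrations with the same distribution of values. For every $\varepsilon>0$, there is a maneuver $f$ with $\|c_0\circ\Phi_f^{-1}-c_1\|_{L^p}<\varepsilon$.
\end{corollary}
\begin{proof}
For small $\beta>0$, choose $\Phi\in\cM_R$ that maps each set $\{j\beta\le c_0<(j+1)\beta\}$ onto the corresponding set for $c_1$. The map $\Phi\mapsto c_0\circ\Phi^{-1}$ is continuous from $\cM$ to $L^p$, so Theorem \ref{thm:main} applies.
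\end{proof}

\section{Examples}

We verify A2) for two classes of containers.

\subsection{Elliptical Containers}

Let $D=\{P>0\}$, where $P=1-x_1^2/\ell_1^2-x_2^2/\ell_2^2$ and $\ell_1>\ell_2>0$. Then $\tau$ is a multiple of $P$, and $\psi_0$ is a multiple of $P^2$. The level curves of $\psi_0$ are the ellipses $r\,\partial D$ with $0<r<1$. The Hessian of $\tau$ is a constant diagonal matrix with distinct entries, so $b$ vanishes only on the axes.

If A2) failed, $d$ would therefore be constant on an arc of some $r\,\partial D$. The tangents of this arc would be parallel to those of $\partial D$ at the nearest points, at a constant distance. The support function of $D$ would then be constant on an interval of directions, which is false. So A2) holds, and $R=\{\pm\mathrm{id}\}$. Turning an elliptical dish approximates every area-preserving rearrangement with $\Phi(-x)=-\Phi(x)$, however small the nonzero eccentricity may be.

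\subsection{Generic Containers}

\begin{lemma}
If $D$ satisfies A1) and $\partial D$ contains no real-analytic arc, then A2) holds.
\end{lemma}
\begin{proof}
Suppose that an arc $\Gamma$ violates A2). It lies in a level set of the analytic function $\psi_0$. After shrinking it, we may assume that $\Gamma$ is analytic and that either $d$ is constant or $b=0$ on it. In the first case, $\nabla d$ is a unit normal of $\Gamma$. In the second case, $\nabla d$ is a unit eigenvector of $\nabla^2\tau$. The trace-free part of $\nabla^2\tau$ is given by a holomorphic function, which has only isolated zeros because $D$ is not a disc.

In both cases $\nabla d$, and hence $d$, is analytic along a subarc. The nearest boundary point $x-d\nabla d$ then traces an analytic curve in $\partial D$, which must be constant. So the subarc lies on a normal line of $\partial D$, and $b=0$ on it.

Take this line to be $x_1=0$. By analyticity, $\psi_0$ and $\partial_1\tau$ are constant on the whole chord of $D$ that contains the subarc. Both vanish at the endpoint where the chord is normal to $\partial D$, so both vanish on the chord.

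Let $D'$ be the mirror image of $D$ in the line. By uniqueness for the Cauchy problem, $\tau$ agrees with its mirror image on the component of $D\cap D'$ that contains the chord. As $\tau>0$ in $D$, this component has no boundary points in $D$. Hence $D=D'$. It follows that $\psi_0$ is even in $x_1$ and that the line meets $D$ only in the chord.

The function $v=\psi_0/x_1$ is thus odd in $x_1$, analytic in $D$, smooth on $\bar D$ and clamped. Put $u=\Delta v-x_1/4$. The equation $\Delta^2\psi_0=1$ becomes
\[
x_1\Delta u+4\partial_1u=0 .
\]
A nonzero leading term $x_1^ju_j(x_2)$ of $u$ would have $j(j+3)=0$, which is impossible for an odd function. So $\Delta v=x_1/4$ in $D$. Since $v$ is clamped, $0=\int_Dx_1\Delta v=\frac14\int_Dx_1^2$, a contradiction.
\end{proof}

Consider the space of $C^\infty$ embeddings of the circle in the plane. Fix an integer $m$ and a parameter interval with rational endpoints. The curves whose curvature satisfies $|k^{(j)}|\le m^{j+1}j!$ on that interval for all $j$ form a closed set with empty interior. So do the curves with a nontrivial rotational symmetry. Outside the union of these countably many sets, the wall has no analytic arc and $R$ is trivial. Hence, for a residual set of containers, $\Sigma=\cM$: every area-preserving rearrangement can be approximated.

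\section{Conclusion and Future Work}

Among smooth, bounded, simply connected planar containers, damping-induced self-recovery occurs only in the disc. The damping-added momentum still cancels the displacement at first order in every container, but the noncommutativity of the relabeling group leaves a second-order drift. Under A2), and in particular for elliptical and generic containers, this drift generates all rearrangements that the symmetry of the container permits, up to an arbitrarily small error in $L^p$.

We know of no container other than the disc that violates A2), and it remains open whether Theorem \ref{thm:main} holds for every non-circular container. The proof gives no bound on the duration of a maneuver or on the angular velocity it uses. Quantitative estimates, uniform approximation, and tumbled three-dimensional containers are natural next problems.

\end{document}
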